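# A Short Proof of the Approximation Scheme for Two-Part Private Data Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of a platform that buys data from users who incur both local and central Rényi privacy losses. Fallah, Makhdoumi, Malekian, and Ozdaglar reduce the design of the optimal mechanism to a nonconvex program. Their main algorithmic theorem states that, for linear estimators, this program admits a polynomial time approximation scheme. We give an elementary proof in three steps. The Cauchy–Schwarz inequality eliminates the privacy levels, one of $n$ linear systems gives the optimal weights, and the total noise is rounded up to a grid. The algorithm uses $O(n^5/\delta)$ operations for every choice of the model parameters, and it yields an exactly truthful mechanism. It replaces the published algorithm, which can miss the optimum by a constant factor. We also give short proofs of the minimax bound and the mechanism design reduction on which the approximation scheme rests.

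## 1 Introduction

A person who contributes data to a statistical study reveals information twice: to the platform that collects the data, and to everyone who sees the published estimate. People weigh these two disclosures differently, and the platform does not know their weights. Fallah et al. [2022a] model this situation as a Bayesian mechanism design problem. Their Theorem 1 justifies linear estimators, and their Theorem 2 turns the design problem into a point-wise optimization. These lead to their Theorem 3, a Polynomial Time Approximation Scheme (PTAS) for the optimal mechanism with a linear estimator. That theorem is our main subject, and our question is the following:

*What makes the platform's nonconvex problem tractable, and how little is needed to prove it?*

The original argument fixes the total noise $S$ and introduces a Lagrangian with $2n+2$ multipliers. It analyzes the boundary cases of the Karush–Kuhn–Tucker (KKT) conditions and solves for two of the multipliers. It then bounds $S$ from both sides and appeals to Lipschitz continuity to justify a grid search.

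We keep their idea of searching over $S$, but minimize over the privacy levels first. This takes one application of Cauchy–Schwarz, and it cancels every negative term in the objective. What remains is a quadratic form in the weights, with a constant diagonal and with off-diagonal entries that increase with the users' virtual costs. Some minimizer therefore uses exactly the $k$ cheapest users, for some $k$, and is determined by a linear system. Moreover, only one term of the reduced objective increases with $S$, and that term is linear. The cost of rounding $S$ up is then immediate.

This route has two further benefits. The number of operations depends only on $n$ and the accuracy, whereas the original approximation factor depends on the model parameters. Also, the grid does not depend on the reports, so the approximation preserves truthfulness exactly.

One change to the original statement is necessary. It names a specific algorithm, and Appendix A.1 shows that this algorithm does not have the claimed guarantee. We prove that guarantee, for the same program and every vector of reports, with a different algorithm. We also prove the two supporting theorems, so that no result of Fallah et al. [2022a] is assumed. Our three theorems are numbered as theirs are.

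**Related literature:** The closest work is Fallah et al. [2022a], and we know of no other proof of its approximation theorem. From it we take the model, the search over $S$, and the idea of bounding that search by a feasible solution and the inequality $\sum_i w_i^2\ge 1/n$. The companion paper, Fallah et al. [2022b], treats central and local pure differential privacy separately, with an exact algorithm for the former and a PTAS for the latter. Cummings et al. [2022] use KKT conditions to find optimal weights in a related model. Selecting the cheapest users is familiar from Ghosh and Roth [2011] and also occurs in Bassily et al. [2026].

Our tools are classical. Choosing an optimizer of smallest support on the simplex is the device of Motzkin and Straus [1965]. Theorem 2 is the argument of Myerson [1981], as it is in the original paper. Preserving truthfulness by optimizing exactly over a fixed range is due to Nisan and Ronen [2007]. Our lower bound uses the change-of-measure argument behind the constrained risk inequality of Brown and Low [1996]. For related lower bounds, see Duchi and Ruan [2018] on $\chi^2$ contraction under Rényi privacy and Aliakbarpour et al. [2025] on heterogeneous pure local privacy.

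Finally, Blekherman et al. [2026] prove that a copositive matrix with ordered off-diagonal entries is the sum of a positive semidefinite matrix and a nonnegative matrix. After our first step, their theorem would express the optimal value for fixed $S$ as a semidefinite program. We do not use it, because the constant diagonal permits a direct argument.

## 2 Problem Formulation

There are $n$ users. Their data $X_1,\dots,X_n$ are independent and identically distributed on an interval of length one, with mean $\theta$ and variance $\mathrm{VAR}$. The platform wishes to estimate $\theta$. We write $\Delta=\{w\in\mathbb R^n_+:\sum_i w_i=1\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for an all-ones vector.

### 2.1 Privacy losses and linear estimators

Fix $\alpha\in(1,\infty)$. The Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P\big[(dP/dQ)^{\alpha-1}\big]$$
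if $P\ll Q$, and is infinite otherwise. By Jensen's inequality it is nondecreasing in $\alpha$.

**Definition 1** (after Mironov [2017])**.** *A channel $\mathcal C_i$ has local privacy loss $\varepsilon_i^{(l)}$ if $D_\alpha(\mathcal C_i(x)\|\mathcal C_i(x'))\le\varepsilon_i^{(l)}$ for all $x,x'$. An estimator has central privacy loss $\varepsilon_i^{(c)}$ for user $i$ if its output laws have divergence at most $\varepsilon_i^{(c)}$ on any two datasets that differ only in coordinate $i$.*

A *linear estimator with Gaussian mechanism* is specified by $w\in\Delta$ and $y\in\mathbb R_+^n$, where $y_i>0$ whenever $w_i>0$. We call such pairs *feasible*. User $i$ adds independent centered Gaussian noise of variance $\alpha/(2y_i)$ to her data, or sends nothing if $y_i=0$. The platform publishes the $w$-weighted average. With the convention $0/0=0$, define the *total noise*
$$S(w,y)=\sum_{i=1}^n \frac{w_i^2}{y_i}.$$
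Two Gaussians of variance $\sigma^2$ whose means differ by $d$ have divergence $\alpha d^2/(2\sigma^2)$. Hence the privacy losses and the mean squared error are
$$\varepsilon_i^{(l)}=y_i,\qquad \varepsilon_i^{(c)}=\frac{w_i^2}{S(w,y)}\le y_i,\qquad \mathrm{MSE}=\mathrm{VAR}\,\|w\|^2+\frac\alpha2S(w,y).\tag{1}$$

The first theorem explains the restriction to these estimators.

**Theorem 1.** *Let $\alpha\ge2$, let $\varepsilon_i^{(l)}\le1$ for all $i$, and put $s=\sum_i\varepsilon_i^{(l)}$. Over distributions on $[-\frac12,\frac12]$, every estimator based on independent channels with these local losses has worst-case mean squared error at least $\frac1{14}\min(1/s,1)$. If $s>0$, some linear estimator with Gaussian mechanism has worst-case error at most $\alpha/s$.*

The proof compares a point mass with a two-point distribution. Their likelihood ratio after privatization is explicit, so neither a testing reduction nor a contraction lemma is needed.

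### 2.2 Mechanisms with two privacy guarantees

An *outcome* is a triple $o=(\mathrm{MSE},\varepsilon^{(l)},\varepsilon^{(c)})\in\mathbb R_+^{2n+1}$. A given estimator, or class of estimators, determines a nonempty set $\mathcal R$ of available outcomes. As in the original model, a central loss never exceeds the corresponding local loss, so
$$g_i:=\varepsilon_i^{(l)}-\varepsilon_i^{(c)}\ge0 .$$

User $i$ has a private sensitivity $c_i\in[0,1]$, drawn independently from a known distribution $F_i$ with density $f_i$. A *mechanism* maps the reported sensitivities, measurably, to an outcome in $\mathcal R$ and payments $t_i\ge0$. The utility of user $i$ is
$$t_i-c_i\varepsilon_i^{(l)}-(1-c_i)\varepsilon_i^{(c)}=t_i-\varepsilon_i^{(c)}-c_ig_i.\tag{2}$$
*Interim* quantities are expectations over the truthful reports of the other users, and are required to be finite. A mechanism is *incentive compatible* if truthful reporting maximizes every user's interim utility. It is *individually rational* if that utility is nonnegative. For a given $\gamma>0$, the platform minimizes the expected cost
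$$\mathbb E\Big[\gamma\,\mathrm{MSE}+\sum_{i=1}^n t_i\Big]\tag{3}$$
over mechanisms with both properties.

## 3 From incentive constraints to a point-wise problem

Equation (2) describes a procurement problem in which user $i$ supplies the quantity $g_i$ at unit cost $c_i$. We use the regularity condition of the original paper.

**Assumption 1.** *Each virtual cost $\psi_i(c)=c+F_i(c)/f_i(c)$ is finite and nondecreasing.*

For a vector of reports $\mathbf c$, define
$$\Phi_{\mathbf c}(o)=\gamma\,\mathrm{MSE}+\sum_{i=1}^n\psi_i(c_i)\varepsilon_i^{(l)}+\sum_{i=1}^n(1-\psi_i(c_i))\varepsilon_i^{(c)}.$$

**Theorem 2.** *Suppose Assumption 1 holds, and let reports range over $[0,1]$ or over $(0,1]$.*

*(a) Let the outcome be a measurable function of the virtual costs that minimizes $\Phi_{\mathbf c}$ over $\mathcal R$, and pay*
$$t_i(\mathbf c)=\varepsilon_i^{(c)}(\mathbf c)+c_ig_i(\mathbf c)+\int_{c_i}^1g_i(z,\mathbf c_{-i})\,dz.\tag{4}$$
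*Then truthful reporting is a dominant strategy and gives nonnegative utility. The expected cost is $\mathbb E[\min_{\mathcal R}\Phi_{\mathbf c}]$.*

*(b) The optimal value of (3) is $\mathbb E[\inf_{\mathcal R}\Phi_{\mathbf c}]$. The outcome of every optimal mechanism minimizes $\Phi_{\mathbf c}$ over $\mathcal R$ for almost every $\mathbf c$.*

The proof, given in Appendix A.2, does not require the mechanism to be differentiable.

## 4 Optimal mechanism for linear estimators

Fix the reports, and abbreviate $\psi_i=\psi_i(c_i)\ge0$, $A=\gamma\,\mathrm{VAR}$, and $B=\gamma\alpha/2$. By (1) and Theorem 2, the platform must minimize
$$J(w,y)=A\|w\|^2+B\,S(w,y)+\sum_{i=1}^n\frac{(1-\psi_i)w_i^2}{S(w,y)}+\sum_{i=1}^n\psi_iy_i\tag{5}$$
over feasible pairs. This is Problem (7) of Fallah et al. [2022a]. We denote its infimum by $\mathrm{OPT}$.

### 4.1 Optimality of using only the cheapest users

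Put $a_i=\sqrt{\psi_i}$. Let $M(S)$ be the $n\times n$ matrix with diagonal entries $1+AS$ and off-diagonal entries $a_ia_j$, and define
$$G(w,S)=BS+A\|w\|^2+\frac1S\Big(\|w\|^2+\sum_{i\ne j}a_ia_jw_iw_j\Big)=BS+\frac{w^\top M(S)w}{S}.\tag{6}$$
The first lemma shows that $G$ is what remains of $J$ after the privacy levels are optimized.

**Lemma 1.** *Fix $w\in\Delta$ and $S>0$, and let $m=\sum_i a_iw_i$. Every feasible pair $(w,y)$ with total noise $S$ satisfies $J(w,y)\ge G(w,S)$. Conversely, if $\eta\ge0$ and all $a_i+\eta$ are positive, then*
$$y_i=\frac{(m+\eta)\,w_i}{(a_i+\eta)\,S}\tag{7}$$
*gives a feasible pair with total noise $S$ and $J(w,y)\le G(w,S)+\eta m/S$.*

When all virtual costs are positive, we take $\eta=0$ and obtain equality. The parameter $\eta$ is needed only for a report $c_i=0$, where the infimum of (5) may not be attained.

The second lemma minimizes $G(\cdot,S)$ exactly, even when $M(S)$ is indefinite. Let $M_k(S)$ denote the leading $k\times k$ block of $M(S)$.

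**Lemma 2.** *Suppose $a_1\le\dots\le a_n$ and $S>0$. For some $k$, the system $M_k(S)v=\mathbf 1$ has a unique solution, this solution has positive entries, and $(v,0,\dots,0)/\mathbf 1^\top v$ minimizes $G(\cdot,S)$ over $\Delta$.*

### 4.2 Computing the weights and privacy losses

Only the scalar $S$ remains to be chosen.

---

**Algorithm 1:** Computing a near-optimal linear estimator

**Input:** The virtual costs $\psi_1,\dots,\psi_n$ and an accuracy $\delta\in(0,1]$.

1. Order the users so that $a_1\le\dots\le a_n$. Set $U=A+2\sqrt B$ and $h=\delta U/(2nB)$.
2. **For** $S\in\{h,2h,\dots,\lceil 2n/\delta\rceil h\}$ and $k\in\{1,\dots,n\}$: if $M_k(S)v=\mathbf 1$ has a unique solution and its entries are positive, record the pair $(w,S)$ with $w=(v,0,\dots,0)/\mathbf 1^\top v$.
3. Choose the recorded pair with the smallest $G(w,S)$. Break ties, here and in step 1, by index.

**Output:** The weights $w$ and the local losses $y$ given by (7), with $\eta=0$ if $a_1>0$ and $\eta=BhS/(1+m)$ otherwise.

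---

We can now state the main theorem. Running time counts arithmetic operations, comparisons, and square roots, given the virtual costs.

**Theorem 3.** *For every vector of reports and every $\delta\in(0,1]$, Algorithm 1 returns a feasible pair with $J(w,y)\le(1+\delta)\,\mathrm{OPT}$. It runs in time $O(n^5/\delta)$, with an absolute implied constant.*

An approximate minimizer need not be monotone in the reports, so it need not admit truthful payments. Algorithm 1 avoids this difficulty because its grid is fixed in advance.

**Corollary 1.** *Suppose Assumption 1 holds and reports lie in $(0,1]$, which excludes only a type of probability zero. Algorithm 1 with the payments (4) is individually rational and truthful in dominant strategies. Its expected cost is at most $1+\delta$ times the optimal value of (3) for linear estimators with Gaussian mechanism.*

## 5 Conclusion

The platform's problem is tractable because, once the privacy levels are optimized, virtual costs appear only in products belonging to distinct users. This makes it optimal to use the cheapest users, and it makes the error from rounding up the total noise at most linear. The result is an elementary approximation scheme whose guarantee is uniform in the parameters and compatible with exact truthfulness.

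# A Additional results and proofs

## A.1 An example in which a user must be excluded

Take the two-user example of Fallah et al. [2022a], with uniform sensitivities, $\gamma=1$, $\alpha=2$, and $\mathrm{VAR}=1/4$. Let $c_1=c_2=1$, so that $\psi_1=\psi_2=2$, $A=1/4$, and $B=1$. Writing $p=w_1w_2\in[0,\frac14]$, we obtain from (6)
$$\min_{S>0}G(w,S)=\frac{1-2p}{4}+2\sqrt{1+2p}.$$
This is strictly increasing in $p$. By Lemma 1, $\mathrm{OPT}=9/4$, attained at $w=y=(1,0)$. The same value is approached by $w=y=(1-r,r)$ as $r\downarrow0$, so it does not depend on our convention for $0/0$.

The formulas of the published algorithm are symmetric in the users. On this instance they give $w=(\frac12,\frac12)$ at every grid point where they are defined. The resulting cost is at least $\frac18+\sqrt6>1.14\,\mathrm{OPT}$, however fine the grid.

The discrepancy comes from the claim, in the original proof, that all optimal weights are positive. That claim applies stationarity at $(w_i,y_i)=(0,0)$, where $w_i^2/y_i$ is not differentiable. The loop over $k$ in Algorithm 1 accounts for these boundary solutions.

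## A.2 Proofs

### Proof of Theorem 1

Let $P_\tau$ put mass $\tau$ on $\frac12$ and mass $1-\tau$ on $-\frac12$, and write $\mathbb E_\tau$ for expectation when the data have law $P_\tau$. We compare $P_0$ with $P_\tau$ for $\tau=\min(s^{-1/2},1)$.

Let $r_i$ be the density of $\mathcal C_i(\frac12)$ with respect to $\mathcal C_i(-\frac12)$. Then $\mathbb E_0r_i=1$. Since $D_2\le D_\alpha$ and $\varepsilon_i^{(l)}\le1$,
$$\mathbb E_0(r_i-1)^2\le e^{\varepsilon_i^{(l)}}-1\le2\varepsilon_i^{(l)}.$$
The likelihood ratio of the privatized sample is $L=\prod_i(1+\tau(r_i-1))$, and any internal randomness of the estimator leaves it unchanged. By independence,
$$\mathbb E_0L^2\le\prod_i\big(1+2\tau^2\varepsilon_i^{(l)}\big)\le e^{2\tau^2s}\le e^2 .$$

Let $R$ be the worst-case error of $\hat\theta$, which we may assume finite, and put $T=\hat\theta+\frac12$. Then $\mathbb E_0T^2\le R$ and $\mathbb E_\tau(T-\tau)^2\le R$. Cauchy–Schwarz gives
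$$\tau=\mathbb E_0[TL]-\mathbb E_\tau[T-\tau]\le(e+1)\sqrt R .$$
The lower bound follows because $(e+1)^2<14$.

For the upper bound, use the original choice $y_i=\varepsilon_i^{(l)}$ and $w_i=y_i/s$. Then $\|w\|^2\le S(w,y)=1/s$. By (1), the error is at most $(\frac14+\frac\alpha2)/s\le\alpha/s$. ∎

### Proof of Theorem 2

Note that $\Phi_{\mathbf c}=\gamma\,\mathrm{MSE}+\sum_i\big(\varepsilon_i^{(c)}+\psi_i(c_i)g_i\big)\ge0$. For any measurable $q\ge0$, Tonelli's theorem gives
$$\mathbb E\Big[c_iq(c_i)+\int_{c_i}^1q(z)\,dz\Big]=\int_0^1\big(zf_i(z)+F_i(z)\big)q(z)\,dz=\mathbb E[\psi_i(c_i)q(c_i)].\tag{8}$$

(a) Fix $\mathbf c_{-i}$ and write $q(z)=g_i(z,\mathbf c_{-i})$. Adding the optimality inequalities for two reports $z<z'$ gives
$$(\psi_i(z')-\psi_i(z))\,(q(z')-q(z))\le0 .$$
Equal virtual costs give equal outcomes, so $q$ is nonincreasing. By (2) and (4), the truthful utility of type $c$ is $\int_c^1q\ge0$. Reporting $z$ instead lowers it by $\int_c^z(q(x)-q(z))\,dx\ge0$. Applying (8) to (4) gives the stated expected cost.

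(b) Take an incentive compatible, individually rational mechanism with outcome $o(\mathbf c)$. Let $u(c)$ and $q(c)$ be the interim values of user $i$'s utility and of $g_i$ when she truthfully reports $c$. Incentive compatibility reads
$$u(c)\ge u(z)+(z-c)q(z).$$
Exchanging $c$ and $z$ and adding shows that $q$ is nonincreasing. Sum the inequality along partitions of $[c,1]$ with mesh tending to zero, and use $u(1)\ge0$. This gives $u(c)\ge\int_c^1q$. By (2) and (8), the expected cost is therefore at least
$$\mathbb E[\Phi_{\mathbf c}(o(\mathbf c))]\ge\mathbb E\big[\inf\nolimits_{\mathcal R}\Phi_{\mathbf c}\big].\tag{9}$$

Conversely, choose a dense sequence $o_1,o_2,\dots$ in $\mathcal R$. Apply (a) to $\{o_1,\dots,o_N\}$, breaking ties by index. Since (8) gives $\mathbb E\psi_i(c_i)=1$, the function $\Phi_{\mathbf c}(o_1)$ is integrable. By dominated convergence, the costs of these mechanisms tend to the right side of (9), which is thus the optimal value and is finite. An optimal mechanism must attain equality in (9), so it minimizes $\Phi_{\mathbf c}$ almost everywhere. ∎

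### Proof of Lemma 1

Since $\sum_{i\ne j}a_ia_jw_iw_j=m^2-\sum_i\psi_iw_i^2$, every feasible pair with total noise $S$ satisfies
$$J(w,y)-G(w,S)=\sum_i\psi_iy_i-\frac{m^2}S.$$
This is nonnegative by Cauchy–Schwarz:
$$m^2=\Big(\sum_{i:\,w_i>0}\frac{w_i}{\sqrt{y_i}}\cdot a_i\sqrt{y_i}\Big)^2\le S\sum_i\psi_iy_i .$$
For the choice (7), we have $m+\eta=\sum_i(a_i+\eta)w_i>0$. The pair is therefore feasible, and
$$\sum_i\frac{w_i^2}{y_i}=\frac{S}{m+\eta}\sum_i(a_i+\eta)w_i=S,\qquad \sum_i\psi_iy_i=\frac{m+\eta}S\sum_i\frac{a_i^2w_i}{a_i+\eta}\le\frac{m^2+\eta m}S.\qquad∎$$

### Proof of Lemma 2

Write $M=M(S)$. By (6), we must minimize $w^\top Mw$ over the compact set $\Delta$. Choose a minimizer with the fewest nonzero entries, say $k$. Move these entries to positions $1,\dots,k$, keeping their order. The diagonal contribution is unchanged and no coefficient $a_ia_j$ increases. So we obtain a minimizer $(u,0,\dots,0)$, where $u\in\mathbb R^k$ has positive entries.

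The derivative at $u$ vanishes in every direction of $\mathbb R^k$ orthogonal to $\mathbf 1$. Hence $M_ku=\lambda\mathbf 1$, and $\lambda>0$ because the entries of $M_ku$ are positive.

Suppose that $M_kz=0$ for some $z\ne0$. Then $\lambda\mathbf 1^\top z=u^\top M_kz=0$, so the entries of $z$ sum to zero and one of them is negative. Along $u+tz$, both the sum of the entries and the quadratic form are constant. Increasing $t$ until an entry first vanishes gives a minimizer with smaller support, a contradiction. Thus $M_k$ is invertible, and $v=u/\lambda$ has the required properties. ∎

### Proof of Theorem 3

Lemma 1 gives $\mathrm{OPT}=\inf_{w,S}G(w,S)$. Using a single user with $S=1/\sqrt B$ gives $G=U$. On the other hand, $\|w\|^2\ge1/n$ implies
$$G(w,S)\ge\frac An+BS+\frac1{nS}\ge\frac An+2\sqrt{\frac Bn}\ge\frac Un .$$
Hence $U/n\le\mathrm{OPT}\le U$.

Take any $(w,S)$ with $G(w,S)\le U$. Then $S\le U/B=(2n/\delta)h$, so the grid contains a point $S'\in[S,S+h]$. In the first expression of (6), only the term $BS$ increases with $S$. Therefore
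$$G(w,S')\le G(w,S)+Bh .$$
By Lemma 2, the algorithm records an exact minimizer of $G(\cdot,S')$. Taking the infimum over $(w,S)$, the pair chosen in step 3 has $G\le\mathrm{OPT}+Bh$. By Lemma 1, forming the output adds at most $\eta m/S\le Bh$. Thus
$$J(w,y)\le\mathrm{OPT}+2Bh=\mathrm{OPT}+\frac{\delta U}n\le(1+\delta)\,\mathrm{OPT}.$$
The algorithm examines $n\lceil2n/\delta\rceil$ linear systems, each in $O(n^3)$ operations by Gaussian elimination. ∎

### Proof of Corollary 1

Let $\mathcal R_\delta$ consist of the outcomes (1) of feasible pairs whose total noise lies on the grid. This set does not depend on the reports. For positive reports, $\psi_i(c_i)\ge c_i>0$, so $\eta=0$. By Lemmas 1 and 2, the algorithm then minimizes $\Phi_{\mathbf c}=J$ exactly over $\mathcal R_\delta$. Its output is a measurable function of the virtual costs.

Theorem 2(a), applied to $\mathcal R_\delta$, gives truthfulness, individual rationality, and expected cost $\mathbb E[J]$. Theorem 3 bounds this cost by $(1+\delta)\,\mathbb E[\mathrm{OPT}]$. By Theorem 2(b), $\mathbb E[\mathrm{OPT}]$ is the optimal value of (3) for linear estimators with Gaussian mechanism. ∎
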